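# The exact price of dynamics for online learning in Linearly Solvable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online learning in Markov decision processes is commonly analyzed through an idealized problem in which the learner jumps freely between stationary distributions. Returning to the real problem then costs powers of the mixing time. We ask how much harder the real problem actually is. For linearly solvable MDPs in the setting of Neu and Gómez (2017), it is asymptotically *exactly twice* as hard, however slowly the process mixes. Up to $O(\log\log T)$, the two minimax regrets are $\kappa\log T$ and $\frac\kappa2\log T$, where $\kappa$ is given explicitly by the Hessian of the optimal average cost. The factor of two comes entirely from the timing of the feedback, and disappears if each cost is revealed before the learner moves on. The upper bound holds against all stationary policies, including those that do not mix. Following the leader can have linear regret against this class.

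## 1 Introduction

We consider a learner who steers a Markov chain while the costs of its states change arbitrarily. Since Even-Dar, Kakade and Mansour (2009), the standard analysis of such problems has had two steps. One first bounds the regret in an idealized problem where the chain is always in equilibrium, and then bounds the distance of the real chain from equilibrium. The second step multiplies the bound by powers of the mixing time. It is natural to ask whether this loss belongs to the analysis, the algorithm, or the problem.

This paper answers the question for linearly solvable MDPs (LMDPs; Todorov, 2006). In this class, Guan, Raginsky and Willett (2014) obtained regret $O(T^{3/4+\epsilon})$ against uniformly mixing policies. Neu and Gómez (2017) analyzed following the leader (FTL). Their bounds are of order $\tau^2\log T$ in the idealized problem and $\tau^3\log^2T$ in the real one, where $\tau$ is the worst mixing time of an optimal policy. They conjectured that $O(\log T)$ is attainable.

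We determine both minimax regrets with their leading constants, and find that their ratio tends to $2$ for every LMDP in the class. In particular, the optimal regret is at most $(2\tau+1)\log T+O(1)$. We know of no earlier exact leading constant for adversarial online learning in a general class of MDPs.

A new algorithm is needed for two reasons. First, the loss of a mixing-time factor is real for FTL. Second, a stationary policy can use the state as a clock and so exploit periodic costs. Against such policies FTL can have linear regret, which means that Theorem 1 of Neu and Gómez needs a restriction on the comparator. Our result needs none.

Exact constants are known for stateless games, such as those with square loss (Takimoto and Warmuth, 2000) and logarithmic loss (Xie and Barron, 2000). Abernethy et al. (2009) relate logarithmic regret to the curvature of the optimal expected loss. With dynamics, the closest results concern rates. Foster and Simchowitz (2020) obtain polylogarithmic regret in linear-quadratic control by working with advantages. Xu (2026) obtains fast rates for linear systems with strongly convex costs by tracking a weighted average of reference trajectories. Our algorithm shares both ideas. For communicating MDPs without a mixing assumption, Chandrasekaran and Tewari (2021) give rates of order $\sqrt T$.

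Section 2 collects facts about LMDPs, and Section 3 defines the two learning problems. Section 4 gives the algorithm and the main result, which is proved in Section 5. Section 6 discusses what remains open.

**Notation.** The state space $\mathcal X$ is finite, with at least two elements. Measures are row vectors with the $\ell_1$ norm $\|\cdot\|$, and functions are column vectors. We write $\mathcal Z$ for the row vectors summing to zero, and $\mathcal C=[0,1]^{\mathcal X}$. For kernels $Q,Q'$, the function $x\mapsto D(Q(\cdot|x)\|Q'(\cdot|x))$ of relative entropies is denoted by $D(Q\|Q')$. Unless stated otherwise, constants in $O(\cdot)$ depend only on the passive dynamics $P$ and the lag $d$ defined below.

## 2 Background on linearly solvable MDPs

Let $P$ be an irreducible aperiodic kernel with smallest positive entry $p^*$. A *policy* is a kernel $Q$ that vanishes wherever $P$ does. Under the state cost $c\in\mathcal C$, using $Q$ in state $x$ costs $c(x)+D(Q\|P)(x)$, which is at most $1+\log(1/p^*)$.

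### 2.1 The Bellman equations

For a function $u$, define
$$Bu(x)=-\log\sum_yP(y|x)e^{-u(y)},\qquad P_u(y|x)=P(y|x)e^{Bu(x)-u(y)}.$$
Expanding the relative entropy shows that every policy $Q$ satisfies
$$D(Q\|P)+Qu=Bu+D(Q\|P_u).\tag{1}$$

For $m\in\mathbb R^{\mathcal X}$, let $e^{-\lambda(m)}$ and $e^{-v_m}$ be the Perron eigenvalue and right eigenvector of $\operatorname{diag}(e^{-m})P$, with $v_m$ vanishing at a fixed state. Then $m+Bv_m=\lambda(m)\mathbf 1+v_m$. The optimal policy for $m$ is $Q_m^*=P_{v_m}$, and we call its stationary distribution $\mu_m$. Equation (1) gives
$$m+D(Q\|P)=\lambda(m)\mathbf 1+v_m-Qv_m+D(Q\|Q_m^*).\tag{2}$$

The Perron eigenvalue is simple, so these objects are analytic in $m$ and have bounded derivatives on $\mathcal C$. On $\mathcal C$, the entries of $\mu_m$ and the nonzero entries of $Q_m^*$ are bounded away from zero. Adding a constant to $m$ adds it to $\lambda(m)$ and changes nothing else.

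### 2.2 The curvature of the optimal cost

Let $\Sigma_m=-\nabla^2\lambda(m)$. Let $I_m(x)=-\sum_yQ_m^*(y|x)\nabla_m^2\log Q_m^*(y|x)$ be the Fisher information of one transition from $x$. On the support of $P$,
$$\log Q_m^*(y|x)=\log P(y|x)-m(x)+\lambda(m)+v_m(x)-v_m(y).\tag{3}$$
Differentiating once and twice, and averaging under $\mu_m(x)Q_m^*(y|x)$, gives the standard identities (see Hayashi and Watanabe, 2016)
$$\nabla\lambda(m)=\mu_m,\qquad \Sigma_m=\sum_x\mu_m(x)I_m(x)\succeq0.\tag{4}$$
Also $\Sigma_m\mathbf 1=0$.

For a distribution $w$ on $\{0,1\}^{\mathcal X}$ with mean $m_w$ and covariance matrix $\Gamma_w$, set
$$\kappa(w)=\operatorname{tr}(\Sigma_{m_w}\Gamma_w),\qquad \boxed{\kappa=\max_w\kappa(w).}$$
The algorithm uses a dual description of this constant, proved in Appendix A.1.

**Lemma 1.** *There are vectors $\psi_m\in\mathcal Z$, bounded uniformly over $m\in\mathcal C$, such that*
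$$(c-m)^\top\Sigma_m(c-m)-\psi_m(c-m)\le\kappa\qquad\text{for all }c,m\in\mathcal C.$$

Finally, define $b_m\in\mathcal Z$ by $b_me=\mu_m\frac{\partial}{\partial\epsilon}v_{m+\epsilon e}\big|_{\epsilon=0}$.

## 3 Online learning in linearly solvable MDPs

An oblivious environment fixes $c_1,c_2,\ldots\in\mathcal C$. The learner knows $P$ and the law $p_1$ of $X_1$. Fix an integer *lag* $d\ge1$. Round $t$ goes as follows.

1. The learner selects a policy $Q_t$ using $c_1,\dots,c_{t+1-d}$, its past states and private randomness.
2. It pays $c_t(X_t)+D(Q_t\|P)(X_t)$ and moves to $X_{t+1}\sim Q_t(\cdot|X_t)$.

Thus $X_t$ can depend only on $c_1,\dots,c_{t-d}$. **The protocol of Neu and Gómez is the case $d=2$.** When $d=1$, the learner sees $c_t$ after arriving at $X_t$ but before leaving it.

Let $\widehat{\mathcal L}_T$ be the learner's expected total cost. Let $\mathcal L_T(Q)$ be the expected total cost of using $Q$ in every round, starting from $p_1$. The regret is
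$$R_T=\widehat{\mathcal L}_T-\min_Q\mathcal L_T(Q),$$
with the minimum taken over all policies.

In the *idealized problem*, the learner uses $c_1,\dots,c_{t-1}$ to choose a stationary transition measure $\pi_t$. This is a measure $\pi(x,y)=\mu(x)Q(y|x)$ with $\mu Q=\mu$, and its loss is $f(\pi;c_t)=\mu(c_t+D(Q\|P))$. By (2), for every $m$,
$$f(\pi;c)=\lambda(m)+\mu(c-m)+\mu D(Q\|Q_m^*).\tag{5}$$
Hence $\min_\pi f(\pi;c)=\lambda(c)$. Writing $\bar c_t$ for the average of $c_1,\dots,c_{t-1}$, the idealized regret is
$$\overline R_T=\sum_{t=1}^T\mathbb Ef(\pi_t;c_t)-T\lambda(\bar c_{T+1}).$$
We denote the minimax values of $R_T$ and $\overline R_T$ by $V_T$ and $\overline V_T$. FTL is the algorithm that plays $Q_t=Q^*_{\bar c_t}$.

## 4 Algorithm and main result

We work under the assumptions of Guan et al. (2014) and Neu and Gómez (2017).

**Assumption 1.** All entries of $P^H$ are positive for some integer $H$.

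**Assumption 2.** The Dobrushin coefficient $\alpha(P)=\frac12\max_{x,y}\|P(\cdot|x)-P(\cdot|y)\|$ is less than $1$.

Neu and Gómez state Assumption 2 without the factor $\frac12$, which is more restrictive. Our version says that any two states have a common successor. By compactness, $\alpha=\max_{m\in\mathcal C}\alpha(Q_m^*)<1$, and we put $\tau=1/\log(1/\alpha)$. Recall that $\|zQ\|\le\alpha(Q)\|z\|$ for $z\in\mathcal Z$.

The algorithm has two parts. The first computes a target $\nu_t$ for the law of $X_t$. The second follows these targets while guarding against policies that do not mix.

**The targets.** Divide time into epochs starting at $\lceil j^{3/2}\rceil$ for $j\ge j_0$, where $j_0$ is a large constant. Let $t_0$ be the start of the first epoch, and take $\nu_t$ uniform for $t<t_0$. In an epoch $[s,s')$, put
$$m=\bar c_s,\qquad e_t=c_t-m,\qquad A_t=\sum_{s\le i<t,\ i\equiv t\ (\mathrm{mod}\ d)}e_i,$$
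and define
$$\nu_t=\mu_m-\frac1s\Big(d\,A_t^\top\Sigma_m+\frac d2\psi_m+b_m\Big).\tag{6}$$
In the first $d-1$ rounds of the epoch, use $\nu_t=\mu_{\bar c_{t-d+1}}$ instead. This differs from (6) by $O(1/s)$. In both cases $\nu_t$ depends only on $c_1,\dots,c_{t-d}$, and it is a probability distribution when $j_0$ is large.

The first correction in (6) imitates $d$ interleaved learners, as in Weinberger and Ordentlich (2002). Merging them after each epoch keeps it cheap to alternate between them. The second correction equalizes the regret over the environment's choices. The third cancels the effect of changing the value function between epochs.

**The guard.** Let $S=H/\min_{x,y}P^H(y|x)$, and define
$$\mathcal V=\{u\ge0:\ P^ju\le(S-j)\mathbf 1\text{ for }0\le j<H\},\qquad \gamma=p^*e^{-S},\qquad \eta=\frac{\gamma^2}{4(S+1)^2}.$$

Fix a large constant $M$. Take $M^{-2}$-nets of the distributions and of the kernels, the latter in the maximal row norm. The blocks $(r,rK,\dots,rK^{M-1})$, with $r$ and $K$ in these nets, form a *library* whose log-cardinality is $O(\log M)$.

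Define a prior on sequences $r=(r_1,r_2,\dots)$ of distributions. With probability $\frac12$, take $r=\nu$. Otherwise, concatenate independent uniform blocks from the library. We write $\mathsf E$ for averaging over this prior.

> **Algorithm 1.** For $t=1,2,\dots$:
>
> 1. For $2\le i\le t-d$, let $\delta_i=c_i+Bu_i-u_{i-1}$ and $g_i(r)=(p_i-r_i)\delta_i$. Compute
> $$W_{t+1}(r)=\prod_{\substack{2\le i\le t\\ i\equiv t+1\ (\mathrm{mod}\ d+1)}}\big(1+\eta g_i(r)\big),\qquad \hat r_{t+1}=\frac{\mathsf E[W_{t+1}(r)\,r_{t+1}]}{\mathsf E[W_{t+1}(r)]}.$$
> 2. Find a maximizer $u_t$ of the concave function $p_tBu-\hat r_{t+1}u$ over $u\in\mathcal V$.
> 3. Play $Q_t=P_{u_t}$ and set $p_{t+1}=p_tQ_t$.

The policies depend only on the costs, so $p_t$ is the law of $X_t$. The library part of each average factorizes over blocks, so the size of the computation in a round does not grow with $t$.

**Theorem 2.** *Under Assumptions 1 and 2, we have $0<\kappa\le2\tau+1$. For every fixed $d\ge1$ and all $T\ge3$,*
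$$\frac{d\kappa}2(\log T-\log\log T)-O(1)\ \le\ V_T\ \le\ \frac{d\kappa}2\log T+O(1),$$
$$\frac{\kappa}2(\log T-\log\log T)-O(1)\ \le\ \overline V_T\ \le\ \frac{\kappa}2\log T+O(1).$$
*Algorithm 1 achieves the first upper bound for all $T$ simultaneously. In particular, $V_T/\overline V_T\to d$, which is $2$ in the standard protocol.*

The next result, proved in Appendix A.4, shows how far FTL is from this guarantee.

**Proposition 3.** *Suppose there are two states, $X_1$ is fixed, and $P$ switches state with probability $\beta$.*

*(a) If $\beta=2/3$, there is a cost sequence on which FTL has $R_T\ge0.09\,T$ for all large $T$.*

*(b) If $\beta\le1/2$, then $\kappa=\frac{1-\beta}{4\beta}$. For every $\epsilon>0$, there is a cost sequence on which FTL satisfies, for all large $T$,*
$$\widehat{\mathcal L}_T-\mathcal L_T(P)\ge\Big(\frac{1+\beta}{2\beta}-\epsilon\Big)\kappa\log T.$$

The example in (a) meets the assumptions of Neu and Gómez as printed. The gap in their argument is the first lemma of their Section 5.2. It applies the mixing time $\tau$ to the best policy in hindsight, which need not have the form $Q_m^*$. Part (b) shows that FTL loses a factor of order $1/\beta$ even against the passive dynamics.

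## 5 Analysis

We start with two structural facts. Their proofs, and the proof that $0<\kappa\le2\tau+1$, are in Appendix A. The first says that a small change in the state distribution can be made in one step at quadratic cost. This is why the mixing time does not enter the ratio.

**Lemma 4.** *There is $\epsilon_0>0$ with the following property. If $m\in\mathcal C$ and the distributions $\nu,\nu'$ are within $\epsilon\le\epsilon_0$ of $\mu_m$, then some policy $K$ satisfies $\nu K=\nu'$ and $D(K\|Q_m^*)=O(\epsilon^2)$.*

**Lemma 5.** *If $u\in\mathcal V$ and $c\in\mathcal C$, then $c+Bu\in\mathcal V+\mathbb R\mathbf 1$. Moreover, the nonzero entries of $P_u$ are at least $\gamma$, and $\alpha(P_u)\le1-\gamma$.*

A *plan* is a sequence of distributions $r_t$ and policies $K_t$ with $r_{t+1}=r_tK_t$ for $t\ge t_0$. Its cost is $\sum_{t=t_0}^Tr_t(c_t+D(K_t\|P))$. Plans are used only in the analysis.

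### 5.1 Regret of the targets

**Lemma 6.** *There is a plan with $r_t=\nu_t$ whose cost is at most $T\lambda(\bar c_{T+1})+\frac{d\kappa}2\log T+O(1)$.*

**Proof.** Consider an epoch $[s,s')$, truncating the last one at $s'=T+1$. Its length $\ell=s'-s$ is $O(s^{1/3})$. Put
$$A=\sum_{s\le t<s'}e_t,\qquad m'=\bar c_{s'}=m+\frac A{s'-1},\qquad |e|^2=e^\top\Sigma_me.$$

All of $\nu_s,\dots,\nu_{s'}$ are within $O(s^{-2/3})$ of $\mu_m$. Lemma 4 therefore gives policies with $\nu_tK_t=\nu_{t+1}$ and $D(K_t\|Q_m^*)=O(s^{-4/3})$. By (2), their cost over the epoch is
$$\ell\lambda(m)+\sum_t\nu_te_t+\nu_sv_m-\nu_{s'}v_m+O(1/s).\tag{7}$$

The definition of the targets and two Taylor expansions give
$$\begin{aligned}
\sum_t\nu_te_t&=\mu_mA-\frac ds\sum_tA_t^\top\Sigma_me_t-\frac d{2s}\psi_mA-\frac1sb_mA+O(1/s),\\
\nu_{s'}(v_{m'}-v_m)&=\frac1sb_mA+O(1/s),\\
(s'-1)\lambda(m')-(s-1)\lambda(m)&=\ell\lambda(m)+\mu_mA-\frac{|A|^2}{2s}+O(1/s).
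\end{aligned}$$
The last line uses $\ell^3/s^2=O(1/s)$. Substituting, the terms with $b_m$ cancel, and (7) becomes
$$\big[(s'-1)\lambda(m')-(s-1)\lambda(m)\big]+\big[\nu_sv_m-\nu_{s'}v_{m'}\big]+\frac G{2s}+O(1/s),$$
where $G=|A|^2-2d\sum_tA_t^\top\Sigma_me_t-d\,\psi_mA$.

Let $A^{(1)},\dots,A^{(d)}$ be the sums of $e_t$ over the residue classes in the epoch. Expanding their squares gives $2\sum_tA_t^\top\Sigma_me_t=\sum_i|A^{(i)}|^2-\sum_t|e_t|^2$. Hence
$$G=\Big(|A|^2-d\sum_i|A^{(i)}|^2\Big)+d\sum_t\big(|e_t|^2-\psi_me_t\big)\le d\kappa\ell,$$
by Cauchy–Schwarz and Lemma 1.

Now sum over the epochs. Both brackets telescope, $\ell/s=\log(s'/s)+O(1/s)$, and the errors add up to $O(\sum_jj^{-3/2})=O(1)$. ∎

The same calculation handles the idealized problem. Take $d=1$ and omit $b_m$ from (6). Play $\pi_t(x,y)=\nu_t(x)K_t(y|x)$, where $K_t$ is given by Lemma 4 with $\nu=\nu'=\nu_t$. By (5), the cost of an epoch is (7) without the value-function terms. This proves $\overline V_T\le\frac\kappa2\log T+O(1)$.

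### 5.2 Regret against all stationary policies

The weights in Algorithm 1 are those of Prod (Cesa-Bianchi, Mansour and Stoltz, 2007), applied to instantaneous regrets as in Gaillard, Stoltz and van Erven (2014). Step 2 prevents the total weight from growing, in the manner of defensive forecasting (Vovk, Takemura and Shafer, 2005).

For a sequence $r$ of distributions, put
$$\Phi_T(r)=\sum_{t=2}^T\big(g_t(r)-\eta g_t(r)^2\big).$$
Since $\|\delta_t\|_\infty\le S+1$, we have $|g_t(r)|\le(S+1)\|p_t-r_t\|$ and $|\eta g_t(r)|\le\frac12$.

**Lemma 7.** *If the prior gives probability at least $\omega$ to the prefix $(r_1,\dots,r_T)$, then $\Phi_T(r)\le\frac{d+1}\eta\log\frac1\omega$.*

**Proof.** The gradient of the objective at $u_{t-1}$ is $p_t-\hat r_t\in\mathcal Z$. By optimality, $(p_t-\hat r_t)(u-u_{t-1})\le0$ for all $u\in\mathcal V+\mathbb R\mathbf 1$. Lemma 5 allows the choice $u=c_t+Bu_t$, so $(p_t-\hat r_t)\delta_t\le0$. Consequently,
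$$\mathsf EW_{t+d+1}=\big(1+\eta(p_t-\hat r_t)\delta_t\big)\,\mathsf EW_t\le\mathsf EW_t,$$
and $\mathsf EW_t\le1$ for all $t$.

Each of $W_{T+1}(r),\dots,W_{T+d+1}(r)$ depends only on the prefix, and so is at most $1/\omega$. Their product is $\prod_{t=2}^T(1+\eta g_t(r))$. Take logarithms and use $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. ∎

**Lemma 8.** *For any plan $(r_t,K_t)$, let $k_t=r_tD(K_t\|Q_t)$. The cost $\widehat{\mathcal L}_T$ of Algorithm 1 exceeds the cost of the plan by at most*
$$\Phi_T(r)-\frac12\sum_{t=t_0}^Tk_t+O(1).$$
*The constant does not depend on $M$.*

**Proof.** All sums run from $t_0$ to $T$, as the earlier rounds contribute $O(1)$. By (1), the plan pays $r_t(c_t+Bu_t)-r_{t+1}u_t+k_t$ in round $t$. Its total cost is thus $\sum_t(r_t\delta_t+k_t)+O(1)$. Likewise, $\widehat{\mathcal L}_T=\sum_tp_t\delta_t+O(1)$. The difference is
$$\sum_tg_t(r)-\sum_tk_t+O(1).$$

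Lemma 5, with Pinsker's and Jensen's inequalities, gives
$$\|p_{t+1}-r_{t+1}\|\le(1-\gamma)\|p_t-r_t\|+\sqrt{2k_t}.$$
By Young's convolution inequality, $\sum_t\|p_t-r_t\|^2\le(4+2\sum_tk_t)/\gamma^2$. The choice of $\eta$ then yields $\eta\sum_tg_t(r)^2\le1+\frac12\sum_tk_t$, and the claim follows. ∎

We can now prove the upper bound on $V_T$. Fix a policy $Q$ and put $\theta=\gamma^{H+1}/2$.

*Case 1: $Q(y|x)\ge\theta$ whenever $P(y|x)>0$.* Assumption 2 gives $\alpha(Q)\le1-\theta$. Hence $p_1Q^{t-1}$ approaches equilibrium geometrically, uniformly in $Q$. If $\pi_Q$ is the stationary transition measure of $Q$, then
$$\mathcal L_T(Q)=\sum_tf(\pi_Q;c_t)+O(1)\ge T\lambda(\bar c_{T+1})-O(1).$$
Lemma 7 with $\omega=\frac12$ gives $\Phi_T(\nu)\le O(1)$. Applying Lemma 8 to the plan of Lemma 6, we obtain
$$\widehat{\mathcal L}_T-\mathcal L_T(Q)\le\frac{d\kappa}2\log T+O(1).$$

*Case 2: $Q(y|x)<\theta$ for some $x,y$ with $P(y|x)>0$.* Use the plan $r_t=p_1Q^{t-1}$, $K_t=Q$, whose cost is at most $\mathcal L_T(Q)$.

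Run two chains from $r_t$ for $H+1$ steps, the first with $Q$ and the second with $Q_t,\dots,Q_{t+H}$. By the chain rule, the relative entropy between their path laws is $k_t+\dots+k_{t+H}$. The last transition is $x\to y$ with probability below $\theta$ in the first chain. In the second, this probability is at least $\gamma^{H+1}=2\theta$, by Assumption 1 and Lemma 5. Pinsker's inequality gives
$$k_t+\dots+k_{t+H}\ge2\theta^2.$$

Next, some concatenation $r'$ of library blocks satisfies $\|r_t-r_t'\|\le1/M$ for all $t$. Therefore $\Phi_T(r)\le\Phi_T(r')+O(T/M)$. Lemma 7 applies to $r'$ with $\log(1/\omega)=O((1+T/M)\log M)$. By Lemma 8,
$$\widehat{\mathcal L}_T-\mathcal L_T(Q)\le C\Big(1+\frac TM\Big)\log M-\frac{\theta^2T}{H+1},$$
where $C$ does not depend on $M$. Choose $M\ge2$ so that $C(\log M)/M\le\theta^2/(H+1)$. The regret against $Q$ is then at most a constant, which completes the proof of the upper bound.

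### 5.3 Lower bounds

We use a conjugate prior, as Vovk (2001) does for the square loss, and repeat each cost $d$ times, as in Weinberger and Ordentlich (2002). The additional difficulty here is that the learner controls the states at which its errors are charged.

Let $w^*$ attain $\kappa$, and put $J=\log T$. Draw $w$ from the Dirichlet distribution with parameter $Jw^*$ on the support of $w^*$. Then draw $\xi_1,\xi_2,\dots$ independently from $w$, and set $c_t=\xi_{\lceil t/d\rceil}$. Write $m=m_w$. The function $\kappa(\cdot)$ is smooth, and $w$ has mean $w^*$ and covariance $O(1/J)$, so
$$\mathbb E\kappa(w)=\kappa-O(1/J).\tag{8}$$

After $i$ draws, the posterior is again Dirichlet. Let $\hat w$ be its mean, and put $\hat m=m_{\hat w}$ and $N=J+i+1$. Under the posterior, $m$ has mean $\hat m$ and covariance $\Gamma_{\hat w}/N$. The fourth central moments of the Beta marginals are $O(N^{-2})$, uniformly in their parameters. Thus, for any fixed smooth function $\varphi$,
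$$\mathbb E[\varphi(m)\mid\xi_1,\dots,\xi_i]=\varphi(\hat m)+\frac{\operatorname{tr}(\nabla^2\varphi(\hat m)\Gamma_{\hat w})}{2N}+O(N^{-3/2}).\tag{9}$$
Also $\mathbb E\|w-\hat w\|=O(N^{-1/2})$.

**The idealized problem.** Take $d=1$. Since $f$ is affine in the cost, the learner's conditional expected loss in round $t$ is at least $\lambda(\hat m)$. By concavity of $\lambda$, the expected benchmark is at most $T\,\mathbb E\lambda(m)$. Applying (9) to $\lambda$ gives
$$\mathbb E\overline R_T\ge\sum_{t=1}^T\Big(\frac{\mathbb E\kappa(w)}{2(J+t)}-O\big((J+t)^{-3/2}\big)\Big)\ge\frac\kappa2\log\frac TJ-O(1).$$

**The real problem.** Fix any learner, and put
$$a_t=\mathbb E\big[D(Q_t\|Q_m^*)(X_t)\big],\qquad a=\sum_{t=1}^Ta_t.$$
Given $w$, the cost $c_t$ is independent of $c_1,\dots,c_{t-d}$, and hence of $X_t$. So $\mathbb Ec_t(X_t)=\mathbb Em(X_t)$. Summing (2) shows that the learner pays $T\,\mathbb E\lambda(m)+a+O(1)$ in expectation. The comparator $Q_m^*$ pays $T\,\mathbb E\lambda(m)+O(1)$. Therefore $\mathbb ER_T\ge a-O(1)$.

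Condition on $X_t$, $Q_t$ and the costs available when $Q_t$ is chosen. The posterior of $w$ is then the one after $\lfloor t/d\rfloor$ draws, so we put $N_t=J+\lfloor t/d\rfloor+1$. Write $\mathbb E_t$ for this conditional expectation. Define $h_w(x)=\operatorname{tr}(I_{m_w}(x)\Gamma_w)$, so that $\mu_mh_w=\kappa(w)$ by (4).

Apply the Gibbs variational inequality, and then (9) to each $\log Q_m^*(y|X_t)$. Summing over the successors $y$ of $X_t$,
$$\begin{aligned}
\mathbb E_tD(Q_t\|Q_m^*)(X_t)&\ge-\log\sum_y\exp\big(\mathbb E_t\log Q_m^*(y|X_t)\big)\\
&=\frac{h_{\hat w}(X_t)}{2N_t}+O(N_t^{-3/2}).
\end{aligned}$$
The function $h_w$ is bounded and Lipschitz in $w$. With $z_t=\mathbb E\|\mathbb P(X_t=\cdot\mid w)-\mu_m\|$, it follows that
$$a_t\ge\frac{\mathbb E\kappa(w)}{2N_t}-O\Big(\frac{z_t}{N_t}+N_t^{-3/2}\Big).\tag{10}$$

Contraction of $Q_m^*$ and Pinsker's inequality give $z_{t+1}\le\alpha z_t+\sqrt{2a_t}$, so $\sum_tz_t^2=O(1+a)$. Moreover, $\sum_tN_t^{-1}=d\log(T/J)+O(1)$ and $\sum_tN_t^{-2}=O(1/J)$. Summing (10), and using (8) and Cauchy–Schwarz, we get
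$$a\ge\frac{d\kappa}2\log\frac TJ-O\Big(1+\sqrt{(1+a)/J}\Big).$$
If $a\ge d\kappa\log T$, the claimed bound already holds. Otherwise the error term is $O(1)$, because $J=\log T$. This proves Theorem 2. ∎

## 6 Discussion

To leading order, the real problem differs from the idealized one only in how late information reaches the state. Slow mixing can make both problems hard, by making $\kappa$ large, but it does not change their ratio. A learner who waits for the chain to reach equilibrium, as FTL does, pays for the discrepancy at first order. A learner who steers it there pays at second order.

The result is asymptotic for each fixed $P$. The additive constants in our proof, and the size of the library, can be very large, and we do not know how early the ratio settles near its limit. The remaining gap of order $\log\log T$ is also open. A term of this order does occur for the square loss with known horizon (Takimoto and Warmuth, 2000).

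Finally, Lemma 4 relies on Assumption 2. Without it, some changes in the state distribution take several steps, so different directions have different effective lags. It would be interesting to find the exact constant in that case.

## Appendix A. Technical proofs

### A.1 The proof of Lemma 1

Fix $m$, and let $\phi(c)=(c-m)^\top\Sigma_m(c-m)$. Consider maximizing $\sum_cw(c)\phi(c)$ over distributions $w$ on $\{0,1\}^{\mathcal X}$ with $m_w-m\in\mathbb R\mathbf 1$. This linear program is feasible. By invariance under constant shifts, its objective equals $\kappa(w)$, so its value is at most $\kappa$.

The dual program minimizes $\zeta+\psi m$ over $(\zeta,\psi)\in\mathbb R\times\mathcal Z$, subject to $\zeta+\psi c\ge\phi(c)$ at every vertex $c$ of $\mathcal C$. Its constraint matrix has full column rank and does not depend on $m$. It therefore has an optimal basic solution of size $O(\max_c\phi(c))=O(1)$. For that solution,
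$$\phi(c)-\psi(c-m)\le\zeta+\psi m\le\kappa$$
at every vertex. Convexity extends the inequality to all of $\mathcal C$. ∎

### A.2 The proofs of Lemmas 4 and 5

For Lemma 4, let $\mathcal Z_x$ consist of the vectors in $\mathcal Z$ supported on the successors of $x$. Given states $y,y'$, choose predecessors $x,x'$ of them and a common successor $z$ of $x$ and $x'$. The point masses satisfy
$$\mathbf 1_y-\mathbf 1_{y'}=(\mathbf 1_y-\mathbf 1_z)+(\mathbf 1_z-\mathbf 1_{y'})\in\mathcal Z_x+\mathcal Z_{x'}.$$
So the spaces $\mathcal Z_x$ span $\mathcal Z$, and there are linear maps $\Pi_x:\mathcal Z\to\mathcal Z_x$ that sum to the identity. Set
$$K(\cdot|x)=Q_m^*(\cdot|x)+\frac{\Pi_x(\nu'-\nu Q_m^*)}{\nu(x)}.$$
Then $\nu K=\nu'$, and $\|\nu'-\nu Q_m^*\|\le2\epsilon$. For small $\epsilon_0$, the entries of $\nu$ are bounded below, the perturbation is $O(\epsilon)$, and $K$ is a policy. Bounding relative entropy by the $\chi^2$ divergence gives $D(K\|Q_m^*)=O(\epsilon^2)$.

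For Lemma 5, we may assume $\min u=0$, since subtracting the minimum preserves membership in $\mathcal V$ and $B$ commutes with adding constants. Then $P^Hu\le(1-H/S)S\,\mathbf 1=(S-H)\mathbf 1$. Jensen's inequality gives $0\le Bu\le Pu$. Hence $c+Bu\ge0$ and, for $0\le j<H$,
$$P^j(c+Bu)\le\mathbf 1+P^{j+1}u\le(S-j)\mathbf 1.$$
Finally, $0\le u\le S\mathbf 1$ implies $P_u\ge e^{-S}P$. Any two rows of $P_u$ both put mass at least $\gamma$ on a common successor, so $\alpha(P_u)\le1-\gamma$. ∎

### A.3 The bounds on $\kappa$

By (4), $e^\top\Sigma_me$ is the stationary second moment of the derivative of (3) in direction $e$. Suppose this moment vanishes. Then the derivative of $v_m$ is constant on the successors of each state, and hence constant everywhere by Assumption 2. This forces $e$ to be constant. Taking $w$ uniform therefore gives $\kappa>0$.

Along the stationary chain $Q_m^*$, these derivatives are martingale differences, and their sum is $-\sum_t(e(X_t)-\mu_me)+O(1)$. So $e^\top\Sigma_me$ is the asymptotic variance:
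$$e^\top\Sigma_me=\operatorname{Var}e(X_0)+2\sum_{k\ge1}\operatorname{Cov}(e(X_0),e(X_k)).$$
If $\|e\|_\infty\le1$, the values of $(Q_m^*)^ke$ lie in an interval of length $2\alpha^k$, so the $k$th covariance is at most $\alpha^k$. Thus $\kappa\le\frac{1+\alpha}{1-\alpha}\le2\tau+1$. ∎

### A.4 The proof of Proposition 3

(a) Let $Q$ always switch state. Let $c_t$ be $0$ at the state occupied by $Q$ in round $t$, and $1$ at the other state. Then $\mathcal L_T(Q)=T\log\frac32<0.406\,T$. Since $\bar c_t\to\frac12\mathbf 1$, the policies of FTL tend to $P$, and its state distribution tends to the uniform one. Its cost is therefore $T/2+o(T)$.

(b) Put $\rho=\beta/(1-\beta)\le1$ and $h=(m(1)-m(2))/2$. The Perron eigenvalue is
$$e^{-(m(1)+m(2))/2}(1-\beta)\Big(\cosh h+\sqrt{\sinh^2h+\rho^2}\Big).$$
The second derivative of its logarithm in $h$ is $\rho^2\cosh h/(\sinh^2h+\rho^2)^{3/2}$. This is at most $1/\rho$, with equality at $h=0$. The variance of $(c(1)-c(2))/2$ is at most $\frac14$. The uniform distribution on $\{(1,0),(0,1)\}$ attains both bounds, so $\kappa=1/(4\rho)$.

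Now let $e=(\frac12,-\frac12)^\top$ and $c_t=\frac12\mathbf 1+\sigma_te$, where $\sigma_t$ alternates between $n$ values $+1$ and $n$ values $-1$. The partial sums $Z_t=\sigma_1+\dots+\sigma_t$ are periodic, and we extend them periodically to all integers. Constants below may depend on $n$.

For FTL, $Q_t=P+O(1/t)$, and (4) gives $\mu_{\bar c_t}e=-\kappa Z_{t-1}/t+O(t^{-2})$. Let $p_t$ be the law of $X_t$, and put $y_t=p_te$. We have $p_{t+1}-\mu_{\bar c_t}=(p_t-\mu_{\bar c_t})Q_t$, and $Q_t$ acts on $\mathcal Z$ as multiplication by $1-2\beta+O(1/t)$. It follows that $y_t=O(1/t)$ and
$$y_{t+1}=(1-2\beta)y_t-\frac{2\beta\kappa Z_{t-1}}t+O(t^{-2}).$$
Solving this recursion,
$$y_t=-\frac\kappa t\sum_{k\ge0}2\beta(1-2\beta)^kZ_{t-2-k}+O(t^{-2}).$$

FTL pays $\frac12+\sigma_ty_t+O(t^{-2})$ in round $t$, while $\mathcal L_T(P)=T/2+O(1)$. Since $2\sigma_tZ_{t-1}=Z_t^2-Z_{t-1}^2-1$, the average of $-\sigma_tZ_{t-1}$ over a period is $\frac12$. The average of $\sigma_t\sigma_{t-j}$ is at least $1-2j/n$. Hence the average of $-\sigma_tZ_{t-2-k}$ is at least $k+\frac32-(k+1)(k+2)/n$.

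As $n\to\infty$, the resulting lower bound on the coefficient of $\log T$ tends to
$$\kappa\sum_{k\ge0}2\beta(1-2\beta)^k\Big(k+\frac32\Big)=\kappa\,\frac{1+\beta}{2\beta}.\qquad∎$$
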